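# Weighted Cyclic Pursuit with Bounded Forward Gains: The Exact Region Filled by the Laplacian Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-way rings in which every arc has its own weight. Up to orientation and scale, the forward weights of such a ring are at most one and the geometric mean $c$ of the backward-to-forward ratios is at most one. For each $c<1$, we determine the closure of the set of Laplacian eigenvalues of all these rings, with no bound on the number of nodes or on individual backward weights. It is an ellipse extended by an unbounded horn with a sextic boundary, and rings of period two already fill it. This yields a necessary and sufficient condition for identical high-order SISO linear agents to reach consensus on all rings whose forward weights lie below a given bound and whose mean ratio lies in $[c,1]$. We also show that, for identical vehicles with an integrator, bounded forward gains, and arbitrary nonnegative rear gains, the worst head-to-tail amplification in a platoon of $2m$ vehicles is the $m$th power of that for two vehicles.

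## I. Introduction

Whether identical linear agents reach consensus depends on the position of the Laplacian eigenvalues of their communication digraph. When the size and the weights of the network are not known in advance, one needs the set of all eigenvalues that can occur. An enclosure of this set gives a sufficient consensus condition, whereas a criterion requires the set itself.

Rings are the basic directed networks in which this question arises. They describe cyclic pursuit [1], its hierarchical versions [2], and vehicles on a closed road [3]. Agaev and Chebotarev [4] computed the characteristic polynomial of an unweighted two-way ring with some backward arcs removed. Parsegov, Chebotarev, Shcherbakov, and Ibáñez [5] showed that replicating a fixed unweighted macro-vertex keeps the spectrum on a fixed algebraic curve, whose order grows with the size of the macro-vertex. For rings with all forward weights $1$ and all backward weights $c\in[0,1]$, they obtained a family of ellipses sweeping out a drop-shaped region. They left localization for more general weighted networks as an open direction.

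The closest results on non-uniform weights concern Markov generators, which are Laplacian matrices up to sign. Verbeken and Ginis [6] found the exact eigenvalue region of *one-way* rings of every size. Kolchinsky, Ohga, and Ito [7] proved the conjecture of Uhl and Seifert [8]. For a two-way ring, it places the spectrum in the ellipse with center $w$ and semi-axes $w$ and $w(1-c)/(1+c)$, where $w$ is the largest weighted outdegree. Xu and Meng [9] bounded the imaginary parts by $1-c$ times the geometric mean of the forward weights. Both papers also give refinements that depend on the size of the ring. Related questions for tridiagonal operators with independently varying entries are studied in [10], [11].

In this paper, we find the exact region for two-way rings of unrestricted size under a bound on the forward weights alone. If these weights are at most $1$, its boundary consists of an arc of the ellipse from [5] and two unbounded arcs of the curve

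$$
y^2\bigl(x^2+y^2-(1+c)^2\bigr)\bigl(x^2+y^2-(1-c)^2\bigr)=(1-c^2)^2(x^2+y^2). \tag{1}
$$

Thus the largest possible imaginary part decays like $(1-c^2)/\operatorname{Re}\lambda$, however large the backward weights are. Uniformly in the backward weights, the bounds quoted above give only the constant $1-c$ in this range. The region is filled by rings whose macro-vertex has just two nodes.

The reduction to period two is inspired by reflection positivity [12] and by dimerization theorems such as [13]. We implement it through a function that bounds the growth of matrix products from below, in the spirit of the antinorms in [14]. The half-plane invariance in Lemma 1 is standard and is also used in [7], [9].

Section II states the problem. Section III proves the extremality of period two (Theorem 1) and determines the region (Theorem 2). Section IV treats consensus and platoons. We write $j=\sqrt{-1}$, and $\operatorname{spr}$ denotes the spectral radius.

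## II. Preliminaries and Problem Statement

**Definition 1.** A *weighted ring* on $N\ge2$ nodes is given by forward weights $f_i>0$ and backward weights $b_i\ge0$. Its Laplacian matrix acts by

$$
(\mathcal Lx)_i=f_i(x_i-x_{i-1})+b_i(x_i-x_{i+1}),\qquad i \bmod N .
$$

Its *mean ratio* is $c=(c_1\cdots c_N)^{1/N}$, where $c_i=b_i/f_i$. The ring is *normalized* if $c\le1$ and $f_i\le1$ for all $i$.

Every weighted ring becomes normalized after a possible reversal of orientation and a common scaling of the weights. The ring digraphs and the uniformly weighted rings of [5] are normalized.

**Definition 2.** A ring is *two-periodic* if $N$ is even, all $f_i$ are equal, and the ratios $c_i$ alternate between two values $\alpha,\beta\ge0$.

Let $\lambda=re^{j\psi}$ with $r>0$ and $0<\psi<\pi$. Put $\varepsilon=e^{j\psi/2}$ and

$$
T_r=\begin{bmatrix}1-r\varepsilon^2&\varepsilon\\-r\varepsilon&1\end{bmatrix},\qquad
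K_t=\begin{bmatrix}1&0\\0&t\end{bmatrix}.
$$

In terms of $\xi_i=(x_i,\,(x_i-x_{i+1})/\varepsilon)^\top$, the $i$th row of $\mathcal Lx=\lambda x$ reads $\xi_{i-1}=T_{r/f_i}K_{c_i}\xi_i$. Hence $\lambda$ is an eigenvalue of $\mathcal L$ if and only if $1$ is an eigenvalue of

$$
M(\lambda)=T_{r/f_1}K_{c_1}\cdots T_{r/f_N}K_{c_N}. \tag{2}
$$

Since $\det M=c^N$, every such eigenvalue of a normalized ring satisfies

$$
\operatorname{spr}M(\lambda)=1. \tag{3}
$$

Let $\mathcal K=\{(x,p)^\top\in\mathbb C^2:\operatorname{Im}(x\bar p)>0\}$.

**Lemma 1.** *The matrix $T_r$ maps $\overline{\mathcal K}\setminus\{0\}$ into $\mathcal K$. If $c>0$, then $M$ has an eigenvector in $\mathcal K$, and the eigenvalue of any such eigenvector is strictly larger in modulus than the other eigenvalue.*

*Proof.* The image of $(x,p)$ under $T_r$ is given by $p'=p-r\varepsilon x$ and $x'=x+\varepsilon p'$. Therefore

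$$
\operatorname{Im}(x'\bar p')=\operatorname{Im}(x\bar p)+(r|x|^2+|p'|^2)\operatorname{Im}\varepsilon ,
$$

which proves the first claim. Consequently, the Möbius map induced by $M$ on $x/p$ sends the closed upper half-plane, including $\infty$, into the open one. It has a fixed point there, and by the Schwarz lemma its derivative at such a point has modulus less than $1$. This derivative is the other eigenvalue divided by the eigenvalue belonging to the fixed point. ∎

In particular, the spectrum of $\mathcal L$ is real when $c=1$.

We consider identical agents governed by

$$
\mathbf d(s)x=-\mathbf n(s)\mathcal Lx,\qquad s=d/dt, \tag{4}
$$

where $\mathbf d$ and $\mathbf n$ are coprime real polynomials with $\deg\mathbf d>\deg\mathbf n\ge 0$. Consensus means that the differences between the agents' state vectors tend to zero for all initial conditions. Our goals are:

- to determine the closure of the union of the spectra of all normalized rings with a given mean ratio;
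- to characterize the agents that reach consensus regardless of the size and the individual weights of the ring.

## III. Laplacian Spectra of Weighted Rings

By Gershgorin's theorem, the nonzero eigenvalues have positive real parts. The spectra are also symmetric about the real axis. We therefore fix $\psi\in(0,\pi/2)$ and write $S=\sin\psi$ and $C=\cos\psi$.

### A. Reduction to Two-Node Macro-Vertices

The matrix $T_rK_\alpha T_rK_\beta$ has determinant $c^2=\alpha\beta$ and trace

$$
\Delta=(1-\lambda)^2-\sigma\lambda+c^2,\qquad \sigma=\alpha+\beta\ge2c .
$$

For $\delta\in[-2c,2c]$, the quadratic equation $\Delta=\delta$ has only real roots $\lambda$. Thus $\Delta\notin[-2c,2c]$, and the equation $\rho+c^2/\rho=\Delta$ has exactly one root $\rho=\rho(r,\sigma,c)$ with $|\rho|>c$. For $c\ge0$, define

$$
G(r,c)=\min_{\sigma\ge2c}\ln|\rho(r,\sigma,c)|,\qquad H(r,c)=\min_{r'\ge r}G(r',c).
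$$

With $u=r^2-1-c^2$, we have

$$
e^{-j\psi}\Delta=(r^2+1+c^2)C-(2+\sigma)r+j\,uS. \tag{5}
$$

It follows that both minima are attained on locally uniformly bounded sets, that $G$ and $H$ are continuous, and that $G\to\infty$ as $r\to\infty$.

The next lemma compares a single step of an arbitrary ring with a two-periodic ring.

**Lemma 2.** *For $0<\mu<1$ and $\xi=(x,p)^\top\in\mathcal K$, let*

$$
D(\xi)=\min_{t>0}\,t^{-\mu}|x^2-tp^2| .
$$

*Then $D>0$, $D(w\xi)=|w|^2D(\xi)$ for $w\ne0$, and $D(K_t\xi)=t^{2\mu}D(\xi)$ for $t>0$. Moreover, for every $r>0$ there is $\tilde c>0$ such that*

$$
D(T_r\xi)\ge e^{G(r,\tilde c)}\,\tilde c^{-2\mu}\,D(\xi)\qquad\text{for all }\xi\in\mathcal K. \tag{6}
$$

*Proof.* On $\mathcal K$, the number $m=x^2/p^2$ does not belong to $[0,\infty)$. The function being minimized is therefore positive, and it tends to infinity as $t\to0$ or $t\to\infty$. Its stationary points satisfy

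$$
(1-\mu)t^2-(1-2\mu)t\operatorname{Re}m-\mu|m|^2=0 .
$$

This equation has exactly one positive root, which is simple. Hence the minimizer and $D$ are smooth on $\mathcal K$. The two scaling identities are immediate.

The choice $t=|m|$ gives $D(\xi)\le2|x|^{2-2\mu}|p|^{2\mu}\sin\arg(x/p)$. Thus $D(\xi)\to0$ when a unit vector $\xi$ approaches the boundary of $\mathcal K$, while $D(T_r\xi)$ stays bounded away from zero by Lemma 1. So the ratio $D(T_r\xi)/D(\xi)$ attains its minimum at some $\xi\in\mathcal K$.

Let $t$ and $t'$ be the minimizers in $D(\xi)$ and $D(T_r\xi)$, and put $Q_t=\operatorname{diag}(1,-t)$. By stationarity, $t$ and $t'$ may be held fixed when the logarithm of the ratio is differentiated. It is then locally the real part of a holomorphic function of $\xi$, whose complex gradient must vanish:

$$
T_r^\top Q_{t'}T_r\xi=wQ_t\xi,\qquad w=\frac{\xi^\top T_r^\top Q_{t'}T_r\xi}{\xi^\top Q_t\xi}.
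$$

For $J=\operatorname{diag}(1,-1/r)$, we have $Q_t=JK_{rt}$ and $T_r^\top J=JT_r$. The last equation therefore becomes

$$
K_\alpha T_rK_\beta T_r\xi=w\xi,\qquad \alpha=1/(rt),\quad\beta=rt' .
$$

Thus $T_r\xi\in\mathcal K$ is an eigenvector of $T_rK_\alpha T_rK_\beta$. By Lemma 1, $w=\rho(r,\alpha+\beta,\tilde c)$, where $\tilde c^2=t'/t$. The minimal ratio equals $|w|\tilde c^{-2\mu}$, and (6) follows. ∎

The ratio $\tilde c$ need not equal the mean ratio of the ring under study. To compare the two, we first compute $G$ and then study its dependence on $c$.

### B. Ellipses and Sextic Curves

**Lemma 3.** *For $r>0$ and $c\ge0$, the minimizer $\sigma$ in $G(r,c)$ is unique, and one of two cases occurs.*

**(U)** *Uniform case, $\sigma=2c$. Here $\rho=z^2$, where*

$$
\lambda=1+c+z+c/z,\qquad |z|>\sqrt c,\quad\operatorname{Im}z>0 .
$$

*With $\zeta=z+c/z$ and $W=z-c/z$, this case occurs if and only if*

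$$
\operatorname{Re}\frac{\lambda}{\zeta W}\le0. \tag{7}
$$

**(A)** *Alternating case, $\sigma>2c$. Here $|u|>2c$ and*

$$
|\rho|-\frac{c^2}{|\rho|}=S\sqrt{u^2-4c^2},\qquad 2+\sigma=\frac{C(u+2)(u+2c^2)}{ru}. \tag{8}
$$

*Proof.* The level sets of $|\rho|$ in the $\Delta$-plane are nested ellipses with semi-axes $A_\pm=|\rho|\pm c^2/|\rho|$. As $\sigma$ increases, $\Delta$ moves along a ray. By strict convexity of the ellipses, the minimizer is unique, and it equals $2c$ exactly when $\partial_\sigma\ln|\rho|\ge0$ at $\sigma=2c$. At this point $\Delta=z^2+c^2/z^2$ and

$$
\partial_\sigma\ln\rho=-\lambda/(\rho-c^2/\rho)=-\lambda/(\zeta W),
$$

which gives (7).

In case (A), the ray is tangent to an ellipse. By (5), it has unit normal $(-S,C)$ and signed distance $uS$ from the origin. Hence

$$
u^2S^2=A_+^2S^2+A_-^2C^2=A_-^2+4c^2S^2 .
$$

The point of contact is $(-A_+^2S,\,A_-^2C)/(uS)$, and its component along $(C,S)$ is $-4c^2C/u$. Equating this to the real part of (5) gives the second formula in (8). ∎

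Since the minimizer is unique, Danskin's theorem [15] applies, with $\sigma-2c\ge0$ as the minimization variable. It states that the minimum is continuously differentiable in the parameters and that its derivatives may be computed with the minimizer held fixed.

We can now describe the region. For $0\le c<1$, let $\tau_c\in[1/2,1)$ be the positive root of

$$
4c\tau^2+2(1+c^2)\tau-(1+c)^2=0, \tag{9}
$$

and define $\psi_c\in(0,\pi/2)$ by $\tan\psi_c=\frac{1-c}{1+c}\sqrt{\frac{1-\tau_c}{1+\tau_c}}$. Put

$$
R_c(\psi)=\begin{cases}
\dfrac{2(1+c)(1-c)^2\cos\psi}{(1-c)^2+4c\sin^2\psi},&\psi_c\le\psi<\pi/2,\\[3mm]
\left(1+c^2+\sqrt{4c^2+\dfrac{(1-c^2)^2}{\sin^2\psi}}\,\right)^{1/2},&0<\psi<\psi_c,
\end{cases} \tag{10}
$$

and $R_c(0)=\infty$. The first line describes the ellipse with center $1+c$ and semi-axes $1\pm c$, and the second describes an arc of (1).

**Definition 3.** $\mathcal R_c=\{re^{j\psi}:|\psi|<\pi/2,\ 0\le r\le R_c(|\psi|)\}$.

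**Lemma 4.** *Let $r_*=(1-c)^2C/(1+c)$.*

1. *For $c\ge0$, the derivative $\partial_rG$ can vanish only at $r=r_*$ and only in case (U). It is positive for $r>r_*$.*
2. *For $0\le c<1$, the function $G(r,c)$ has the sign of $r-R_c(\psi)$, and $R_c(\psi)$ is continuous in $(c,\psi)$.*
3. *For $0\le c<1$, we have $(R_c(\psi)^2-1)S\le1$, with strict inequality if $c>0$.*

*Proof.* 1) In case (A), which is an open condition, (8) shows that $\partial_rG$ has the sign of $u\ne0$. In case (U), $r\,\partial_rG=2\operatorname{Re}(\lambda/W)$. If this vanishes, then

$$
W^2/\lambda^2=1-2(1+c)/\lambda+(1-c)^2/\lambda^2
$$

is real, which forces $r=r_*$. Since $G\to\infty$ as $r\to\infty$, the derivative is positive for $r>r_*$.

2) The ellipse $|z|=1$ meets the ray $\arg\lambda=\psi$ at

$$
\lambda=(1+c)(1+\tau)+j(1-c)\sqrt{1-\tau^2},\qquad\tau=\operatorname{Re}z\in(-1,1).
$$

The modulus $r_E$ of this point is the first expression in (10), and $r_E\ge2r_*$. For $r<r_E$ we have $G\le2\ln|z|<0$. By part 1, $G$ has a single zero $\hat r\ge r_E$ and changes sign there. This zero depends continuously on $(c,\psi)$.

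At $r=r_E$, the left-hand side of (7) has the sign of

$$
\operatorname{Re}\bigl[\bar\lambda(z^2-c^2/z^2)\bigr]=(1-c)(1+\tau)\bigl[4c\tau^2+2(1+c^2)\tau-(1+c)^2\bigr].
$$

Thus $\hat r=r_E$ if and only if $\tau\le\tau_c$, that is, $\psi\ge\psi_c$. Otherwise $\hat r>r_E$. Then $|z|>1$ at $\hat r$, so case (A) holds there, and $u>0$ because $\partial_rG>0$. Setting $|\rho|=1$ in (8) gives the second line of (10).

3) By continuity, it suffices to take $c>0$. Let $r=R_c(\psi)$. Since $\tau_c\ge1/2$, we have $\sin\psi_c\le(1-c)/2$.

If $S>(1-c)/2$, then $r=r_E<2C$. Hence $|\lambda-1|<1$, and $(r^2-1)S=\operatorname{Im}[e^{-j\psi}(\lambda-1)^2]<1$.

Suppose that $S\le(1-c)/2$. For the minimizing $\sigma$, the point $\Delta$ lies on the ellipse with semi-axes $1\pm c^2$. By (5),

$$
uS\le\sqrt{(1-c^2)^2+4c^2S^2}\le(1-c)(1+c+c^2/2).
$$

Therefore $(r^2-1)S=uS+c^2S\le1-c^3$. ∎

### C. Dependence on the Mean Ratio

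The following lemma rules out any gain from joining parts of rings with different mean ratios.

**Lemma 5.** *Let $(r^2-1)S\le1$ and $Y(\ell)=H(r,e^\ell)-\ell$. Then $Y$ is positive and continuously differentiable. For every $\ell_0<0$, we have $-1\le Y'(\ell_0)<0$ and*

$$
Y(\ell)\ge Y(\ell_0)+Y'(\ell_0)(\ell-\ell_0)\qquad\text{for all }\ell\in\mathbb R. \tag{11}
$$

*Proof.* Write $c=e^\ell$. Positivity follows from $|\rho|>c$. By Lemmas 3 and 4, the minimizer $(r',\sigma)$ in $H$ is unique and $r'\in\{r,r_*\}$, so $Y$ is continuously differentiable. The minimizer is a semialgebraic function of $c$. Hence the $\ell$-axis splits into finitely many intervals, on each of which one of the three regimes below holds. We show that, inside these intervals,

$$
Y'<0\ \text{ if } c<1,\qquad\text{and}\qquad Y''\ge0\ \text{ if } Y'<0. \tag{12}
$$

*Regime 1: $r'=r_*>r$.* Case (U) holds at $r'$, and the ray $\arg\lambda=\psi$ touches a level curve of $|z|$. This curve is the ellipse with center $1+c$ and semi-axes $2\sqrt c\cosh(Y/2)$ and $2\sqrt c\sinh(Y/2)$. Tangency means that $(1+c)^2S^2=4c\,(S^2+\sinh^2(Y/2))$, that is,

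$$
Y=2\operatorname{arsinh}\bigl(S\,|\sinh(\ell/2)|\bigr).
$$

Since $S<1$, this function is convex, and its derivative is negative for $\ell<0$.

*Regime 2: $r'=r$, case (U).* Differentiating $Y=2\ln|z|-\ell$, with $\zeta=\lambda-1-c$ and $W^2=\zeta^2-4c$, gives

$$
Y'=-\operatorname{Re}\frac{\zeta+2c}{W},\qquad Y''=-2c\operatorname{Re}\frac{\lambda\zeta}{W^3}.
$$

The first part of (12) follows from the identity

$$
\operatorname{Re}[(\zeta+2c)\overline W]=(1-c/|z|^2)(|z+c|^2+c-c^2).
$$

For the second part, let $\theta_1=\arg\zeta\in(\psi,\pi)$ and $\theta_2=\arg W\in(0,\pi)$. The expressions for $\zeta$ and $W$ in terms of $z$ show that $\theta_2$ lies between $\theta_1$ and $\pi/2$. Condition (7) says that $\theta_1+\theta_2-\psi\in[\pi/2,3\pi/2]$. We need the same inclusion for $\Theta=3\theta_2-\theta_1-\psi$.

If $\theta_1\le\pi/2$, then $\theta_1+\theta_2-\psi\le\Theta<3\pi/2$, as required. If $\theta_1>\pi/2$, then $\Theta\le\theta_1+\theta_2-\psi\le3\pi/2$. Moreover,

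$$
2\theta_2=\arg(\zeta-2\sqrt c)+\arg\bigl(\lambda-(1-\sqrt c)^2\bigr)\ge\theta_1+\psi,
$$

so $\Theta\ge\theta_2\ge\pi/2$.

*Regime 3: $r'=r$, case (A).* Put $h=u/(2c)$ and $P=h^2-1>0$. By (8) and direct differentiation,

$$
\sinh^2Y=S^2P,\qquad h'=-\frac{r^2-1+c^2}{2c},\qquad (h')^2=P+r^2 .
$$

The inequality $|h|>1$ means that $r>1+c$, or $r<1-c$, or $r<c-1$. The sign of $Y'$ is that of $hh'$, which is negative in the first two cases and positive in the third. It remains to prove $Y''\ge0$ in the first two cases. We have

$$
(Y')^2=\frac{S^2(P+1)(P+r^2)}{P(1+S^2P)} .
$$

Since $Y$ increases with $P$, the sign of $Y''$ is that of the $P$-derivative of the right-hand side. This is the sign of $C^2(P^2-r^2)-r^2S^2h^4$. So we must show that

$$
h^4r^2\tan^2\psi\le P^2-r^2. \tag{13}
$$

Square the second equation in (8), and use $2+\sigma>2(1+c)$ together with the identity

$$
(u+2)^2(u+2c^2)^2-4(1+c)^2r^2u^2=(u^2-4c^2)^2-8cr^2u(u-2c).
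$$

The result is

$$
\Bigl(\frac{1+c}{c}\Bigr)^2h^2r^2\tan^2\psi<P^2-\frac{2h(h-1)}{c}\,r^2. \tag{14}
$$

Thus (13) holds whenever $2h(h-1)\ge c$ and $|h|\le(1+c)/c$. Both conditions are satisfied if $r<1-c$, because then $h<-1$ and $|u|<2$.

Let $r>1+c$, so that $h>1$. The right-hand side of (14) is positive, and $(h+1)^2<4h^2$. Consequently,

$$
2h(h-1)>r^2/c>\max\{c,4\},\qquad h>2,\qquad P^2>r^4/c^2. \tag{15}
$$

Only the case $h>(1+c)/c$ remains. Here $u>2+2c$ and $r^2>3$, and the hypothesis $(r^2-1)S\le1$ gives $r^2\tan^2\psi\le1/(r^2-2)$. By (15) and $r^2-c^2=u+1$,

$$
(r^2-2)(P^2-r^2)>P^2\,\frac{(r^2-2)(u+1)}{r^2}\ge P^2(u-1)=h^4(1-h^{-2})^2(u-1).
$$

If $u\ge3$, the factor multiplying $h^4$ exceeds $2(3/4)^2>1$. If $u<3$, then $c<1/2$, and this factor is at least $(1+2c)^3/(1+c)^4\ge1$. This proves (13) and completes the proof of (12).

By (12), the continuous function $Y'$ is negative on $(-\infty,0)$ and nondecreasing on every interval where it is negative. Once it reaches zero, it therefore cannot become negative again. Hence $Y'\le Y'(\ell_0)$ to the left of $\ell_0$ and $Y'\ge Y'(\ell_0)$ to the right, which gives (11). Finally, $Y(\ell)+\ell$ stays bounded as $\ell\to-\infty$, so (11) implies $Y'(\ell_0)\ge-1$. ∎

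### D. The Exact Region

**Theorem 1.** *Let $\lambda=re^{j\psi}$, where $r>0$, $0<\psi<\pi/2$, and $(r^2-1)\sin\psi\le1$. Every normalized ring on $N$ nodes with mean ratio $c<1$ satisfies*

$$
\operatorname{spr}M(\lambda)\ge e^{NH(r,c)/2}.
$$

*For even $N$, equality is attained by a normalized two-periodic ring with mean ratio $c$.*

*Proof.* First let $c>0$ and $\ell_0=\ln c$. Fix $\theta\in(0,1)$ and put $2\mu=1+\theta Y'(\ell_0)$. By Lemma 5, $0<\mu<1/2$. Since $Y\ge\theta Y$, inequality (11) gives, for all $r'\ge r$ and $\ell\in\mathbb R$,

$$
G(r',e^\ell)-2\mu\ell\ \ge\ Y(\ell)-\theta Y'(\ell_0)\ell\ \ge\ \theta Y(\ell_0)+\ell_0-2\mu\ell_0 .
$$

The function $D$ of Lemma 2 does not depend on $r$, and $r/f_i\ge r$. Hence each factor $T_{r/f_i}$ in (2) multiplies $D$ by at least $e^{\theta Y(\ell_0)+\ell_0}c^{-2\mu}$. The factors $K_{c_i}$ together multiply it by $c^{2\mu N}$. For the eigenvector $\xi\in\mathcal K$ provided by Lemma 1, we obtain

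$$
(\operatorname{spr}M)^2=\frac{D(M\xi)}{D(\xi)}\ge e^{N(\theta Y(\ell_0)+\ell_0)} .
$$

Letting $\theta\to1$ proves the inequality. The case $c=0$ follows by continuity, after replacing the zero backward weights by small positive ones.

For equality, take the minimizer $(r',\sigma)$ in $H(r,c)$. Set $f_i=r/r'$, and let $c_i$ alternate between the two roots of $t^2-\sigma t+c^2$. ∎

**Theorem 2.** *Let $0\le c<1$. The closure of the set of Laplacian eigenvalues of all normalized rings, of all sizes, with mean ratio $c$ is $\mathcal R_c$. The eigenvalues of the two-periodic rings with unit forward weights and mean ratio $c$ are already dense in $\mathcal R_c$. Moreover, $\mathcal R_{c'}\subseteq\mathcal R_c$ for $c\le c'<1$.*

*Proof.* Real eigenvalues are nonnegative and thus belong to $\mathcal R_c$. Suppose that $c>0$ and that $r_1e^{j\psi}$ is an eigenvalue with $0<\psi<\pi/2$ and $r_1>R_c(\psi)$. By part 3 of Lemma 4, there is $r\in(R_c(\psi),r_1]$ with $(r^2-1)S\le1$. Multiplying all weights by $r/r_1$ gives a normalized ring with the same mean ratio and the eigenvalue $re^{j\psi}$. By part 2 of Lemma 4, $H(r,c)>0$, so Theorem 1 contradicts (3). The inclusion for $c=0$ follows from the continuity of the eigenvalues and of $R_c(\psi)$.

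Conversely, let $0<\psi<\pi/2$ and $0<r\le R_c(\psi)$. Then $G(r,c)\le0$, while $|\rho|\to\infty$ as $\sigma\to\infty$. Hence $|\rho|=1$ for some $\sigma\ge2c$. Fix this $\sigma$. If $\omega^m=1$, the solutions of $\Delta=\omega+c^2/\omega$ in the upper half-plane are eigenvalues of the corresponding two-periodic ring on $2m$ nodes. As the root of unity $\omega$ approaches $\rho$, one of these solutions approaches $re^{j\psi}$. Since $\mathcal R_c$ is the closure of its non-real part, density follows.

Finally, let $re^{j\psi}\in\mathcal R_{c'}$ with $r,\psi>0$. By Lemmas 4 and 5, $H(r,\cdot)$ is nondecreasing on $[0,1)$. Thus $H(r,c)\le H(r,c')\le0$, and so $r\le R_c(\psi)$. ∎

For $c=0$ we have $\psi_0=\pi/6$, and the result takes a short form.

**Corollary 1.** *Every non-real Laplacian eigenvalue $\lambda$ of a normalized ring satisfies*

$$
|\lambda-1|\le1\quad\text{if }|\arg\lambda|\ge\frac\pi6,\qquad\quad
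|\lambda|^2\le1+\frac1{|\sin\arg\lambda|}\quad\text{if }|\arg\lambda|<\frac\pi6 .
$$

*No closed set smaller than $\mathcal R_0$ contains the spectra of all normalized rings.*

**Remark 1.** Suppose additionally that $f_i=1$ and $b_i\le1$ for all $i$. By (8), a point on the sextic part of the boundary of $\mathcal R_0$ is generated by backward weights alternating between $0$ and $(r+1/r)\cos\psi-2$. The latter value is at most $1$ up to $\lambda\approx2.63+0.44j$. So the boundary of $\mathcal R_0$ is exact for this smaller class as well, from the origin to that point. For comparison, the drop of [5] has half-height about $0.33$ at the same abscissa. Beyond that point, Theorem 2 gives only an enclosure for the smaller class.

## IV. A Consensus Criterion

### A. Consensus on Weighted Rings

Let $\phi=\mathbf d/\mathbf n$. The *consensus region* is

$$
\Omega=\{\nu\in\mathbb C:\ \phi(s)\ne\nu\ \text{ for all } s \text{ with } \operatorname{Re}s\ge0\}.
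$$

Every weighted ring is strongly connected. By the frequency domain criterion [16], [17] (see also [5]), system (4) reaches consensus if and only if $-\lambda\in\Omega$ for every nonzero eigenvalue $\lambda$ of $\mathcal L$.

**Theorem 3.** *Let $\bar f>0$ and $0\le c<1$. The following statements are equivalent.*

1. *System (4) reaches consensus on every weighted ring with $\max_if_i<\bar f$ and mean ratio in $[c,1]$.*
2. *It reaches consensus on every two-periodic ring with forward weight less than $\bar f$ and mean ratio $c$.*
3. *$-\bar f\operatorname{int}\mathcal R_c\subseteq\Omega$.*

*Proof.* The interior of $\mathcal R_c$ is given by $0<r<R_c(|\psi|)$ and contains the positive real axis. By Theorem 2, and by Lemma 1 for mean ratio $1$, the nonzero eigenvalues of the rings in statement 1 lie in $\bar f\operatorname{int}\mathcal R_c$. Hence 3 implies 1, which implies 2.

Suppose that 3 fails. Then $-\phi(s_0)\in f\operatorname{int}\mathcal R_c$ for some $0<f<\bar f$ and some $s_0$ with $\operatorname{Re}s_0\ge0$. After a small shift, we may assume that $\operatorname{Re}s_0>0$. The map $\phi$ is open. By the density assertion of Theorem 2, some two-periodic ring with forward weight $f$ and mean ratio $c$ has a nonzero eigenvalue $-\phi(s)$ with $\operatorname{Re}s>0$. Thus 2 fails. ∎

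### B. Vehicle Platoons

Consider a leader $x_0$ followed by $N$ vehicles with

$$
\phi(s)x_i=f_i(x_{i-1}-x_i)+b_i(x_{i+1}-x_i),\qquad 0<f_i\le1,\quad b_i\ge0,\quad b_N=0 .
$$

The scaling of disturbances in platoons of this type is studied in [18]. Let $\Gamma_N$ be the supremum of the modulus of the transfer function from $x_0$ to $x_N$, taken over $\operatorname{Re}s\ge0$ and over all admissible gains. This is the worst head-to-tail $H_\infty$ gain, and it may be infinite.

**Theorem 4.** *If $\phi(0)=0$, then $\Gamma_N\le\Gamma_2^{N/2}$ for all $N\ge2$, with equality for even $N$. Moreover, $\Gamma_2=1$ if and only if $-\operatorname{int}\mathcal R_0\subseteq\Omega$.*

*Proof.* The transfer function is $1/\Pi_N(-\phi(s))$, where $\Pi_N$ is a real polynomial of degree $N$ with $\Pi_N(0)=1$. In particular, $\Gamma_2\ge1$. For $\operatorname{Im}\lambda>0$, the value $\Pi_N(\lambda)$ is the upper left entry of (2). The second column of that matrix is zero, so $|\Pi_N|=\operatorname{spr}M$.

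Let $m(\lambda)$ be the infimum of $|\Pi_2(\lambda)|$ over the admissible gains. For non-real $\lambda\in\mathcal R_0$, Theorem 1 with $c=0$ gives $|\Pi_N(\lambda)|\ge m(\lambda)^{N/2}$. The same inequality holds for $\lambda\ge0$, since $m(0)=1$ and $m(\lambda)=0$ for $\lambda>0$.

The non-real roots of $\Pi_N^k=1$ are eigenvalues of the ring formed by $k$ copies of the platoon. Over all $k$, they are dense in the curve $|\Pi_N|=1$, which therefore lies in $\mathcal R_0$. Since $\mathcal R_0$ is star-shaped and $|\Pi_N|\to\infty$ at infinity, we have $|\Pi_N|>1$ outside $\mathcal R_0$. This proves $\Gamma_N\le\Gamma_2^{N/2}$. Concatenating $N/2$ copies of a two-vehicle platoon gives $\Pi_N=\Pi_2^{N/2}$, and hence equality for even $N$.

Finally, $m\ge1$ outside $\operatorname{int}\mathcal R_0$ by the preceding argument, while $m<1$ inside it by Lemma 4. This gives the last assertion. ∎

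### C. Examples

**Example 1.** Let $\phi(s)=s^2+\gamma s$ with $\gamma>0$, and write $\lambda=x+jy$. Then $-\lambda\in\Omega$ means that $y^2<\gamma^2x$. On the elliptic part of the boundary of $\mathcal R_c$, we have $y^2/x=(1-c)^2(1-\tau)/(1+c)$. Along the sextic part, $x$ increases and $|y|$ decreases. The statements of Theorem 3 therefore hold if and only if

$$
\frac{\bar f}{\gamma^2}\le\frac{1+c}{2(1-c)^2}.
$$

At $c=0$, this is the threshold $1/2$ known for uniform cyclic pursuit [3], [5].

**Example 2.** Let the velocity damping act through a lag: $\phi(s)=s^2+3s/(s+1)$. For $\omega\ge0$, the point $-\phi(j\omega)=x+jy$ has

$$
x=\frac{\omega^2(\omega^2-2)}{1+\omega^2},\qquad |y|=\frac{3\omega}{1+\omega^2}.
$$

This curve approaches the positive real axis at infinity. No constant bound on the imaginary parts can therefore certify consensus for unrestricted backward weights.

By (10), the points of $\mathcal R_0$ satisfy $|y|\le1$ and $|\lambda||y|\le8/(3\sqrt3)<1.6$. On the curve, $x\le0$ for $\omega\le\sqrt2$, $|y|\ge1.2$ for $\sqrt2\le\omega\le2$, and $x|y|\ge1.92$ for $\omega\ge2$. Thus the curve avoids the connected set $\operatorname{int}\mathcal R_0$. At the point $\lambda=1$ of this set, the polynomial $\mathbf d+\lambda\mathbf n=s^3+s^2+4s+1$ is Hurwitz. Hence $-\operatorname{int}\mathcal R_0\subseteq\Omega$. These agents reach consensus on every normalized ring with $\max_if_i<1$, and $\Gamma_N=1$ for all $N\ge2$.

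## V. Conclusions

For weighted two-way rings with bounded forward weights, we have:

- determined the exact region filled by the Laplacian spectra, over all sizes, for each mean ratio $c<1$;
- shown that two-node macro-vertices generate the whole region;
- obtained a consensus criterion for identical agents and, for vehicles with an integrator, the exact growth law of the worst head-to-tail gain in platoons of even length.

Two refinements are not settled here. One is the exact region for a fixed number of nodes. The other is the exact region when each backward weight is also bounded, for which Remark 1 identifies only part of the boundary.
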